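# Spherical perceptron as a storage memory with few errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spherical perceptron with $n$ weights and a fixed threshold $\kappa\ge0$ stores about $\alpha_cn$ Gaussian patterns. Stojnic proved that the Gardner–Derrida formula is an upper bound on the capacity when a fixed fraction of errors is allowed, and gave a method for lowering that bound. We show that for a sublinear number of errors the gain predicted by the formula is attained, down to a single error. Let $\tau_k$ be the length of the longest initial segment of an i.i.d. Gaussian sequence of patterns that can be stored with at most $k$ errors. For every $1\le k=o(n)$ we prove that $\tau_k-\tau_0=(2\alpha_c+o(1))\,k\log(n/k)$ in probability. For $k$ up to an explicit power of $n$, the fluctuations around the Gardner–Derrida value are Gaussian. Up to a smaller power, a leave-one-out rule that solves $O(n)$ convex programs stores exactly $\tau_k$ patterns with probability tending to one. For $\kappa=0$ we deduce the limit law of the minimal number of errors in the critical window, whose scale is $\sqrt n/\log n$.

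**Index Terms: Perceptron with errors; storage capacity; lower bounds; random cones.**

## 1 Introduction

The storage capacity of the spherical perceptron was found by counting arguments at zero threshold [6, 31]. Gardner [9] computed it for positive thresholds by the replica method, and Gardner and Derrida [10] extended her computation to memories that may store a fraction of the patterns incorrectly. Stojnic [30] proved that their prediction is an upper bound. He also derived a second bound, which is numerically lower at moderate error fractions. At the smallest fractions in his tables the two coincide, and no lower bound is given.

In this paper we prove matching upper and lower bounds at that end of the curve. The patterns are standard Gaussian, $\kappa\ge0$ is fixed, and the number of errors is any $k$ with $1\le k=o(n)$. We determine how many more patterns can be stored with $k$ errors than with none. This difference $\tau_k-\tau_0$ is not visible in the limiting capacity. It can also be far smaller than the fluctuations of $\tau_0$, which are of order $\sqrt n$ at $\kappa=0$.

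The difference is nevertheless given by the Gardner–Derrida formula, evaluated at the vanishing fraction $k/(\alpha_cn)$. For $\kappa=0$ and one error, our result reads
$$\frac{\tau_1-\tau_0-4\log n}{\sqrt{20\log n}}\ \Rightarrow\ \mathcal N(0,1).$$
Put $\gamma=1/2$ if $\kappa>0$ and $\gamma=1/4$ if $\kappa=0$. Theorem 2 gives the asymptotics of $\tau_k-\tau_0$, with an explicit error term, for all $k=o(n)$. It gives a central limit theorem for $k\le n^\gamma/\log^6n$. Theorem 3 shows that for $k\le n^{\gamma/2}/\log^4n$ a simple rule picks an exactly optimal set of patterns to give up, with probability tending to one. Minimizing the number of errors is NP-hard in the worst case [17], and the conclusion of [30] asks for algorithms in the random case.

Section 2 sets up the problem and Section 3 reviews what is known. Section 4 introduces the predicted gain and the discarding rule. Section 5 proves the two main theorems. Section 6 applies them to the critical window at $\kappa=0$ and to the neighborliness of random cones. Section 7 has concluding remarks.

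## 2 Mathematical setup of a perceptron

As in [30], we study one site of the network. Let $H_1,H_2,\dots$ be independent standard Gaussian row vectors in $\mathbb R^n$, and fix $\kappa\ge0$. For a finite index set $A$, let $H_A$ be the matrix with rows $H_i$, $i\in A$. The weights that store these patterns form the set
$$K_A=\{x\in S^{n-1}:\ H_ix\ge\kappa\ \text{ for all } i\in A\}.$$
With $[m]=\{1,\dots,m\}$, define
$$\tau_k=\max\{m:\ K_{[m]\setminus S}\ne\emptyset\ \text{ for some $S$ with } |S|\le k\}.$$
Thus $\tau_k\ge m$ exactly when the problem of [30] with $m$ patterns and error fraction $f_{wb}=k/m$ is feasible.

Let $g$ be a standard normal variable, with distribution function $\Phi$. Set
$$\ell(z)=(\kappa-z)_+^2,\qquad \alpha_c=\frac1{E\,\ell(g)},\qquad v=\operatorname{Var}\ell(g).$$
At $\kappa=0$ we have $\alpha_c=2$ and $v=5/4$.

We write $\mathbf g,\mathbf h$ for standard Gaussian vectors, independent of each other and of everything else. The Gaussian width of a nonempty compact set $K$ is $w(K)=E_{\mathbf h}\max_{x\in K}\mathbf h^Tx$. It is nonnegative and translation invariant.

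Positive constants $c,C,C_1,\dots$ depend only on $\kappa$, and $n$ is always large. "With high probability" (w.h.p.) means with probability tending to one. The notation $X_n=O_P(a_n)$ means that $X_n/a_n$ is tight. Logarithms are natural.

## 3 Known results

### 3.1 Statistical mechanics

Gardner [9] predicted that $\tau_0/n\to\alpha_c$. For an error fraction $0<f<\Phi(\kappa)$, the prediction of [10] is
$$\alpha_{GD}(f)=\Big(E\big[\ell(g);\ g\ge\Phi^{-1}(f)\big]\Big)^{-1}.\tag{1}$$
In the cavity interpretation [22, 14], each pattern has a Gaussian margin with respect to weights trained without it, and (1) gives up the patterns for which this margin is lowest. Our discarding rule comes from that picture. The replica symmetric solution behind (1) is unstable above capacity [4], and symmetry breaking corrections were computed in [21].

### 3.2 Rigorous results – linear regime

The limit $\tau_0/n\to\alpha_c$ was proved in [28] and again in [29]. The bounds of [30] were described above. Montanari and Zhou [23, 24] gave outer and algorithmic inner bounds on the attainable empirical distributions of the margins $H_ix$. Huang, Sellke and Sun [15] treat the corresponding threshold for Lipschitz algorithms. A variational formula for the limiting free energy, with any bounded continuous potential, is given in [25].

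These results determine extensive quantities up to $o(n)$. They therefore do not separate $\tau_k$ from $\tau_0$ when $k=o(n)$.

### 3.3 Rigorous results – finer scales

At $\kappa=0$ the law of $\tau_0$ is explicit [6, 31]:
$$P(\tau_0\ge m)=P\big(\mathrm{Bin}(m-1,\tfrac12)\le n-1\big),\qquad\text{so}\qquad \frac{\tau_0-2n}{\sqrt{2n}}\Rightarrow\mathcal N(0,1).\tag{2}$$
A union bound over the discarded set, as in the strong thresholds of [7], gives only $\tau_k\le2n+O(\sqrt{nk\log(n/k)})$. In the critical window, the expected number of feasible discarded sets is known through the face numbers of random cones [11, 16]. This expectation does not decide whether a feasible set exists.

For the symmetric binary perceptron, the error-free capacity has been resolved to within a bounded number of patterns [1, 27]. We know of no earlier determination of $\tau_k-\tau_0$ for the spherical perceptron.

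## 4 Spherical perceptron with few errors

From now on $k=k_n$ satisfies $1\le k=o(n)$. Define $t$ and $D$ by
$$\alpha_cn\,\Phi(-t)=k,\qquad D=\alpha_cn\,E[\ell(g);\ g<-t].\tag{3}$$
Then (1) predicts a gain of
$$n\,\alpha_{GD}\Big(\frac k{\alpha_cn}\Big)-\alpha_cn=\frac{\alpha_cD}{1-D/n}\tag{4}$$
patterns.

Put $u=(\kappa+t)^2$ and $\psi=(\ell-u)_+$. We have $t^2\sim2\log(n/k)\to\infty$. Given $g<-t$, the excess $-t-g$ is stochastically smaller than an exponential variable with mean $1/t$. Hence
$$E\psi(g)+E\psi(g)^2\le \frac{Ck}n,\qquad D=ku+\alpha_cnE\psi(g)=k(\kappa+t)^2+O(k)\sim2k\log\frac nk.\tag{5}$$
In particular $k=o(D)$, $D=o(n)$ and $D\ge(2-o(1))\log n$.

The relative error in our estimates will be
$$\delta=\beta^\gamma\log^2\frac1\beta,\qquad\text{where}\quad\beta=\frac{D+\sqrt n}n,\quad \gamma=\begin{cases}1/2,&\kappa>0,\\1/4,&\kappa=0.\end{cases}\tag{6}$$
Note that $\delta\to0$. We also use the integers
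$$m_0=\lfloor\alpha_cn-\sqrt n\log n\rfloor,\quad m_1=\lceil\alpha_cn+\sqrt n\log n\rceil,\quad d=\lceil6\alpha_cD\rceil,\quad m_2=m_1+d,\quad s=k+d+1.$$
The function $\beta^\gamma\log^2(1/\beta)$ is increasing near zero, $\beta\ge n^{-1/2}$, and $s\le CD$. Therefore
$$\Big(\frac sn\Big)^\gamma\log\frac{en}s+n^{-\gamma/2}\log^2n+\frac{m_2-m_0}n\le C\delta.\tag{7}$$

For an index set $J$ with $|J|\le s$, consider the maximal margin problem
$$\min\|x\|^2\quad\text{subject to}\quad H_ix\ge1,\quad i\in[m_0]\setminus J.\tag{8}$$
Let $x^J$ be its solution scaled to unit length, or the first coordinate vector if (8) is infeasible. Then $x^J$ depends only on the rows in $[m_0]\setminus J$. Define the leave-one-out margins and their costs by
$$z_i=H_ix^{\{i\}},\qquad Y_i=\ell(z_i).$$
Each $z_i$ is standard normal conditionally on all rows other than $H_i$. For $i\notin[m_0]$ we have $z_i=H_ix^\emptyset$.

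**The leave-one-out rule.** Discard the set $S^*$ of the $k$ indices $i\le m_0$ with the smallest $z_i$, and store the other patterns. This succeeds up to
$$\tau_k^{loo}=\max\{m:\ K_{[m]\setminus S^*}\neq\emptyset\}\le\tau_k.$$
Finding $S^*$ takes $m_0$ convex quadratic programs. For a given $m\le\tau_k^{loo}$, one more maximal margin problem almost surely gives the weights.

## 5 Matching bounds on the storage capacity with few errors

Near capacity, we will show that the squared width of the solution set acts as a budget. Adding pattern $i$ spends about $Y_i$, removing it returns about $Y_i$, and the set becomes empty when the budget runs out. The squared width is a familiar measure of the size of a convex cone [2]. What we need is that this accounting is accurate simultaneously for all sets of $k$ removed patterns.

### 5.1 Probabilistic analysis

We start from two standard consequences of Gordon's comparison theorem.

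**Theorem 1** ([12, 13]; see also [19, Chapter 3]). *Let $G$ be a $q\times n$ matrix with i.i.d. standard normal entries.*

*(a) Let $U\subset S^{n-1}\times\mathbb R^p$ and $\Lambda\subset S^{q-1}$ be compact, and let $\Psi$ be continuous on $U\times\Lambda$. Then*
$$P\Big(\min_{(x,y)\in U}\max_{\lambda\in\Lambda}(\lambda^TGx+\Psi)\le0\Big)\le2P\Big(\min_{(x,y)\in U}\max_{\lambda\in\Lambda}(\mathbf g^T\lambda+\mathbf h^Tx+\Psi)\le0\Big).$$

*(b) Let $T$ be a nonempty compact subset of the ball of radius $r$ about the origin, and let $\sigma>0$. With probability at least $1-2e^{-\sigma^2/2}$,*
$$\Big|\max_{x\in T}\lambda^TGx-w(T)\Big|\le r(\sqrt q+\sigma)\qquad\text{for all }\lambda\in S^{q-1}.$$

Part (b) is Gordon's form of the Dvoretzky–Milman theorem, combined with Gaussian concentration.

We use part (a) in the manner of [29, 30]. Let $\mathcal Y\subset\mathbb R^q$ be closed. Taking $\Psi=-\lambda^Ty$ and exhausting $\mathcal Y$ by compact sets gives
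$$P(Gx\in\mathcal Y\text{ for some unit }x)\le2P\big(\operatorname{dist}(\mathbf g,\mathcal Y)\le\|\mathbf h\|\big).\tag{9}$$
Next, suppose that $\|G^T\lambda\|>\kappa\mathbf 1^T\lambda$ for all unit $\lambda\ge0$. The minimax theorem then gives $x$ in the unit ball with $Gx>\kappa\mathbf 1$. Since $\kappa\ge0$, this $x$ can be scaled to the sphere. So (a), applied to $G^T$, gives
$$P(\text{no unit $x$ has }Gx>\kappa\mathbf 1)\le2P\big(\|\mathbf h\|\le\|(\kappa\mathbf 1-\mathbf g)_+\|\big).\tag{10}$$

Our first lemma says that near capacity all solutions with few errors are close together. Set
$$\epsilon_j=\frac{j\log(en/j)+\sqrt n\log n}{n},\qquad r_j=C_0\,\epsilon_j^\gamma.$$

**Lemma 1.** *For a suitable $C_0$, the following hold with probability at least $1-e^{-c\log^2n}$.*

*(a) Some unit $x$ has $H_ix>\kappa$ for all $i\le m_0$, and $K_{[m_1]}=\emptyset$. In particular, $x^J\in K_{[m_0]\setminus J}$ whenever $|J|\le s$.*

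*(b) For every $1\le j\le s$, the unit vectors that violate at most $j$ of the constraints $H_ix\ge\kappa$, $i\le m_0$, form a set of diameter at most $r_j$.*

*Proof.* Part (a) follows from (10), from (9) with $\mathcal Y=\{y\ge\kappa\mathbf 1\}$, and from Bernstein's inequality.

For (b), fix $j$ and write $\epsilon=\epsilon_j$, which tends to zero uniformly in $j\le s$. Fix $\theta\in[\kappa,\kappa+1]$. Let $\mathcal Y_\theta\subset\mathbb R^{m_0}$ be the closed set of vectors with at most $2j$ coordinates below $\theta$. Put $a_i=(\theta-\mathbf g_i)_+$ and $p_i=\max(\mathbf g_i,\theta)$. A bar denotes the average of the coordinates.

Outside an event of probability $Ce^{-c\epsilon^2n}$,
$$\|\mathbf h\|^2\le(1+\epsilon)n,\qquad\|a\|^2\ge m_0Ea_1^2-\epsilon n,\qquad|\bar p-Ep_1|\le\epsilon,\qquad\max_{|S|\le2j}\|a_S\|^2\le C\epsilon n.$$
The last bound follows from Gaussian concentration and a union bound over at most $e^{C\epsilon n}$ sets.

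If $y_i\ge\theta$, then $(y_i-\mathbf g_i)^2\ge(y_i-p_i)^2+a_i^2$. For arbitrary $y_i$ we have $(y_i-\mathbf g_i)^2\ge\frac12(y_i-p_i)^2-a_i^2$. Also $Ea_1^2\ge1/\alpha_c+(\theta-\kappa)/2$, because its derivative in $\theta$ is at least $2Eg_+>1/2$. Summing over $i$, every $y\in\mathcal Y_\theta$ satisfies
$$\|y-\mathbf g\|^2-\|\mathbf h\|^2\ge\tfrac12\|y-p\|^2+\tfrac12m_0(\theta-\kappa)-C\epsilon n.\tag{11}$$

Now let $x,x'$ be unit vectors with at most $j$ violations each. Then $H_i(x+x')\ge2\kappa$ for all but at most $2j$ indices $i\le m_0$.

Suppose that $\kappa>0$. Take $\theta=\kappa+C_1\epsilon$, with $C_1$ so large that the right side of (11) is positive. By (9), outside an event of probability $Ce^{-c\epsilon^2n}$, the matrix $H_{[m_0]}$ maps no unit vector into $\mathcal Y_\theta$. Applying this to $(x+x')/\|x+x'\|$ gives
$$\|x+x'\|\ge2\kappa/\theta\ge2-C\epsilon.$$

Suppose that $\kappa=0$. Take $\theta=0$ and put $\nu=Eg_+>0$. By (11), every $y\in\mathcal Y_0$ with $\|y-\mathbf g\|\le\|\mathbf h\|$ has $|\bar y-\nu|<C_2\sqrt\epsilon$. Apply (9) to the set $\{y\in\mathcal Y_0:|\bar y-\nu|\ge C_2\sqrt\epsilon\}$. Outside an event of probability $Ce^{-c\epsilon^2n}$, every image of a unit vector that lies in $\mathcal Y_0$ has average within $C_2\sqrt\epsilon$ of $\nu$. This applies to $x$ and $x'$, so $x+x'\ne0$. It then applies to $(x+x')/\|x+x'\|$ as well. Since the average is linear,
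$$\|x+x'\|\ge\frac{2(\nu-C_2\sqrt\epsilon)}{\nu+C_2\sqrt\epsilon}\ge2-C\sqrt\epsilon.$$

In both cases $\|x-x'\|^2=4-\|x+x'\|^2\le C\epsilon^{2\gamma}$. As $\epsilon^2n\ge\log^2n$, a union bound over $j$ finishes the proof. ∎

Let $H_0$ be one more independent Gaussian row, and put $z_0=H_0x^\emptyset$. This row is not a pattern and serves only to measure widths.

The next lemma compares leaving out a whole set with leaving out its members one at a time. Its dyadic splitting is similar to one used for stable learning algorithms in [3].

**Lemma 2.** *W.h.p., $\|H_Jx^J-z_J\|\le C\delta\sqrt{|J|}$ for all $J\subset\{0,1,\dots,m_2\}$ with $|J|\le s$.*

*Proof.* Let $I\subset J$ and $|J|=j$. The vector $x^J-x^I$ is independent of $H_I$. Conditionally on it, $H_I(x^J-x^I)$ is $\|x^J-x^I\|$ times a standard Gaussian vector of dimension at most $j$.

There are at most $\exp(Cj\log(en/j))$ such pairs $(I,J)$, and $j\log(en/j)\ge\log n$. A union bound and Lemma 1 therefore show that w.h.p., for all pairs,
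$$\|H_I(x^J-x^I)\|\le C\sqrt{j\log(en/j)}\,\|x^J-x^I\|\le Cb_j\sqrt j,\qquad b_j=r_j\sqrt{\log(en/j)}.\tag{12}$$

Let $A_p$ be the maximum of $\|H_Jx^J-z_J\|/\sqrt{|J|}$ over $1\le|J|\le\min(2^p,s)$. By the definition of $z_i$, we have $A_0=0$. If $2^{p-1}<|J|\le2^p$, split $J$ into parts $I$ and $I'$ of size at most $2^{p-1}$. Then
$$H_Jx^J-z_J=\begin{pmatrix}H_I(x^J-x^I)\\H_{I'}(x^J-x^{I'})\end{pmatrix}+\begin{pmatrix}H_Ix^I-z_I\\H_{I'}x^{I'}-z_{I'}\end{pmatrix}.$$
The second vector has norm at most $A_{p-1}\sqrt{|J|}$. So (12) gives $A_p\le A_{p-1}+Cb_{2^p}$.

Finally, $b_j\le C(j/n)^\gamma\log(en/j)+Cn^{-\gamma/2}\log n$. By (7), the sum of $b_{2^p}$ over $2^p\le2s$ is at most $C\delta$. ∎

The same bound gives $r_k\le b_s\le C\delta$. Put
$$\eta=C_3\,\delta\sqrt D,\qquad F_I=\Big(\sum_{i\in I}Y_i\Big)^{1/2},$$
where $C_3$ is a large constant. In particular $\eta>8r_k\sqrt D$ and $\eta=o(\sqrt D)$.

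**Lemma 3.** *W.h.p. the following hold for all $m_0\le m\le m_1$ and all $S\subset[m]$ such that $|S|\le k$ and $K=K_{[m]\setminus S}$ is nonempty.*

*(a) For every $I\subset\{m+1,\dots,m+d\}$,*
$$F_I\le w(K)-\eta\quad\Longrightarrow\quad K\cap K_I\ne\emptyset\quad\Longrightarrow\quad F_I\le w(K)+\eta.$$

*(b) If $K_{[m]}\ne\emptyset$ and $w(K_{[m]})\le2\sqrt D$, then*
$$\Big|\,w(K)-\sqrt{w(K_{[m]})^2+F_S^2}\,\Big|\le3\eta.$$

*Proof.* Let $J=\{0\}\cup S\cup\{m+1,\dots,m+d\}$. Then $|J|\le s\le CD$ and $x^J=x^S$. The set $K-x^S$ depends only on the rows in $[m]\setminus S$, so it is independent of $H_J$.

Conditionally on those rows, apply Theorem 1(b) to $K-x^S$ with $\sigma$ a large multiple of $\sqrt D$. There are at most $e^{CD}$ pairs $(m,S)$, so w.h.p. the conclusion holds for all of them. By Lemma 1, the radius of $K-x^S$ is at most $r_k$. By Lemma 2, we may replace $H_Jx^S$ by $z_J$ at a cost of $C\delta\sqrt D$. Writing $w=w(K)$, we obtain
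$$\Big|\max_{x\in K}\lambda^TH_Jx-\lambda^Tz_J-w\Big|\le\eta\qquad\text{for all unit }\lambda\in\mathbb R^J.\tag{13}$$
Comparing support functions gives
$$B(z_J,w-\eta)\subset H_J\operatorname{conv}K\subset B(z_J,w+\eta),\tag{14}$$
where $B$ denotes a closed ball, empty if its radius is negative.

Every $x\in\operatorname{conv}K$ has $1-r_k\le\|x\|\le1$. Since $\kappa\ge0$, scaling such an $x$ to unit length preserves every constraint that it satisfies.

(a) The distance from $z_J$ to the set $\{y:\ y_i\ge\kappa\text{ for }i\in I\}$ equals $F_I$. Both implications now follow from (14).

(b) Put $w_0=w(K_{[m]})$ and $\omega=\max_{x\in K_{[m]}}H_0x-z_0$. Apply (13) with $S=\emptyset$ and with $\lambda$ the coordinate vector of index $0$. This gives $|\omega-w_0|\le\eta$.

A point $x$ that attains $\omega$ lies in $K$ and satisfies the constraints in $S$. So (14) gives
$$\sqrt{\omega^2+F_S^2}\le\|H_Jx-z_J\|\le w+\eta.$$
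Hence $w\ge\sqrt{w_0^2+F_S^2}-2\eta$.

Now suppose that $w>\sqrt{w_0^2+F_S^2}+3\eta$. Then $w-\eta\ge\sqrt{(w_0+2\eta)^2+F_S^2}$. By (14), some $x\in\operatorname{conv}K$ has
$$H_Sx\ge\kappa\mathbf 1,\qquad H_0x=z_0+w_0+2\eta.$$
W.h.p. $|z_0|\le\sqrt D$, so $|H_0x|\le4\sqrt D$. Scaling $x$ to unit length therefore changes $H_0x$ by at most $8r_k\sqrt D<\eta$. The scaled vector lies in $K_{[m]}$, so $\omega>w_0+\eta$. This is a contradiction. ∎

### 5.2 Estimating the sum of the $k$ largest costs

Let $M_m$ be the sum of the $k$ largest of $Y_1,\dots,Y_m$. The $Y_i$ are dependent, but we now show that $M_m$ is close to the value it would have for independent costs. Covariance bounds for leave-one-out statistics through stability go back to [26].

**Lemma 4.** *Let $m=m_0$ or $m=m_2$. The $k$-th largest of $Y_1,\dots,Y_m$ equals $u+O_P(1)$, and*
$$M_m=D+O_P(\sqrt k+\delta D).$$

*Proof.* Let $\chi$ be nonincreasing, with $0\le\chi\le1+\ell$. For $i\ne j$, put $z_i'=H_ix^{\{i,j\}}$ and $z_j'=H_jx^{\{i,j\}}$. These are independent standard normal variables. Since $z_j'$ does not involve $H_i$, it is also independent of $z_i$. Likewise $z_i'$ is independent of $z_j$. Therefore
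$$\operatorname{Cov}(\chi(z_i),\chi(z_j))=E\big[(\chi(z_i)-\chi(z_i'))(\chi(z_j)-\chi(z_j'))\big].$$

Put $\zeta=r_2\log n$. Then $\zeta\le C\delta$ and $\zeta t\to0$. Given the other rows, $z_i-z_i'$ is centered normal with standard deviation $\|x^{\{i\}}-x^{\{i,j\}}\|$. So by Lemma 1, both $|z_i-z_i'|$ and $|z_j-z_j'|$ are at most $\zeta$ outside an event of probability $e^{-c\log^2n}$.

When they are, $|\chi(z_i)-\chi(z_i')|\le\chi(z_i'-\zeta)-\chi(z_i'+\zeta)$, and likewise for $j$. We use the independence of $z_i'$ and $z_j'$, and the Cauchy–Schwarz inequality on the exceptional event, to get
$$\operatorname{Var}\sum_{i\le m}\chi(z_i)\le mE\chi(g)^2+m^2\big(E[\chi(g-\zeta)-\chi(g+\zeta)]\big)^2+o(1).\tag{15}$$

For fixed real $a$, let $Q_a$ be the number of $i\le m$ with $z_i<-t+a/t$. Then $EQ_a=(1+o(1))ke^a$, and (15) gives
$$\operatorname{Var}Q_a\le EQ_a+C(\zeta t\,EQ_a)^2+o(1).$$
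For large $a$, Markov's and Chebyshev's inequalities show that $Q_{-a}<k\le Q_a$ with probability at least $1-Ce^{-a}-o(1)$. So the $k$-th smallest $z_i$ is $-t+O_P(1/t)$. Hence the $k$-th largest cost $Y_{(k)}$ is $u+O_P(1)$.

For $\chi=\psi$ we have $|\psi'(z)|=2(\kappa-z)\mathbf 1\{z<-t\}$, and so
$$E[\psi(g-\zeta)-\psi(g+\zeta)]\le C\zeta tk/n.$$
Also $\zeta tk\le C\delta D$, and $m=\alpha_cn(1+O(\delta))$ by (7). Thus (5) and (15) give
$$Q_0=k+O_P(\sqrt k+\delta D),\qquad ku+\sum_{i\le m}\psi(z_i)=D+O_P(\sqrt k+\delta D).$$

The quantities $\sum_{i\le m}\psi(z_i)$ and $M_m-ku$ are the sums of $Y_i-u$ over the $Q_0$ largest costs and over the $k$ largest costs, respectively. They differ by at most $|Q_0-k|\,|Y_{(k)}-u|$, which proves the claim. ∎

### 5.3 Reduction to a random walk

We stop the sequence of patterns shortly before the memory fails. Let $\mathcal F_m=\sigma(H_1,\dots,H_m)$. Let $\rho$ be the first $m\ge m_0$ at which
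$$K_{[m]}=\emptyset,\qquad\text{or}\qquad w(K_{[m]})\le2\sqrt D,\qquad\text{or}\qquad m=m_1.$$
This is a bounded stopping time. For $i>m_0$, the cost $Y_i$ has the law of $\ell(g)$ and is independent of $\mathcal F_{i-1}$. Hence
$$W_j=Y_{\rho+1}+\dots+Y_{\rho+j},\qquad N(a)=\#\{j\ge1:\ W_j\le a\}$$
are a random walk with steps distributed as $\ell(g)$ and its counting process. Both are independent of $\mathcal F_\rho$.

W.h.p. the conclusions of Lemmas 1 and 3 hold, and also
$$\max_{m_0<i\le m_1}Y_i\le3\log n,\qquad M_{m_2}\le1.1D,\qquad W_d\ge5.5D.$$
We work on this event until (17).

We first check that $K_{[\rho]}\ne\emptyset$. If $\rho=m_0$, this is Lemma 1(a). Otherwise
$$w(K_{[\rho-1]})-\eta>2\sqrt D-\eta\ge\sqrt{3\log n}\ge\sqrt{Y_\rho},$$
and Lemma 3(a) applies. It follows that $\rho<m_1$ and
$$V:=w(K_{[\rho]})^2\le4D.$$
We set $V=0$ when $K_{[\rho]}$ is empty, so that $V$ is always defined and $\mathcal F_\rho$-measurable. Put $\Delta=30\eta\sqrt D$. Then $\Delta\le C\delta D$ and $V+M_{m_2}+\Delta<W_d$.

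*Lower bound.* We have $F_{S^*}^2=M_{m_0}$, so Lemma 3(b) gives
$$w(K_{[\rho]\setminus S^*})\ge\sqrt{V+M_{m_0}}-3\eta.$$
If $W_j\le V+M_{m_0}-\Delta$, then $j<d$ and $\sqrt{W_j}\le\sqrt{V+M_{m_0}}-4\eta$. Lemma 3(a) then shows that $K_{[\rho+j]\setminus S^*}\ne\emptyset$.

*Upper bound.* Suppose that $\tau_k\ge\rho+j$ with $0\le j\le d$. Take a solution for the first $\rho+j$ patterns. Write its error set as $S\cup S'$, with $S\subset[\rho]$ and $S'\subset\{\rho+1,\dots,\rho+j\}$. Both parts of Lemma 3 together give
$$W_j-F_{S'}^2\le\Big(\sqrt{V+F_S^2}+4\eta\Big)^2\le V+F_S^2+\Delta.$$
Since $|S\cup S'|\le k$, we get $W_j\le V+M_{m_2}+\Delta$. In particular $j=d$ is impossible, so we may take $j=\tau_k-\rho$.

Both arguments also apply when no errors are allowed. We have shown that w.h.p.
$$N(V-\Delta)\le\tau_0-\rho\le N(V+\Delta),\tag{16}$$
$$N(V+M_{m_0}-\Delta)\le\tau_k^{loo}-\rho\le\tau_k-\rho\le N(V+M_{m_2}+\Delta).\tag{17}$$

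The steps of the walk are nonnegative and non-arithmetic, with mean $1/\alpha_c$ and variance $v$. We use four facts about such walks, from [8, Chapter XI] and [20].

- **(R1)** $E[N(a+b)-N(a)]\le C(1+b)$ for all real $a$ and all $b\ge0$.
- **(R2)** For fixed $b>0$, this expectation tends to $\alpha_cb$ as $a\to\infty$ (Blackwell).
- **(R3)** The overshoot satisfies $E[W_{N(a)+1}-a]\le C$ for all $a\ge0$ (Lorden).
- **(R4)** $(N(a)-\alpha_ca)/\sqrt{\alpha_c^3va}\Rightarrow\mathcal N(0,1)$ as $a\to\infty$.

The results of this section combine into the following theorem.

**Theorem 2.** *Let the patterns be i.i.d. standard Gaussian, let $\kappa\ge0$ be fixed, and let $1\le k=o(n)$. Let $D$ be as in (3), and let $\delta$ and $\gamma$ be as in (6). Then*
$$\tau_k-\tau_0=\alpha_cD+\sqrt{\alpha_c^3vD}\;Z_n+O_P(\sqrt k+\delta D),\qquad Z_n\Rightarrow\mathcal N(0,1).\tag{18}$$
*In particular,*
$$\frac{\tau_k-\tau_0}{k\log(n/k)}\to2\alpha_c\quad\text{in probability}.$$
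*If $k\le n^\gamma/\log^6n$, then*
$$\frac{\tau_k-\tau_0-\alpha_cD}{\sqrt{\alpha_c^3vD}}\Rightarrow\mathcal N(0,1).$$
*All three statements also hold with $\tau_k^{loo}$ in place of $\tau_k$.*

*Proof.* Define
$$Z_n=\frac{N(V+D)-N(V)-\alpha_cD}{\sqrt{\alpha_c^3vD}}.$$
The variable $V$ is independent of the walk. So the overshoot $R$ at level $V$ is $O_P(1)$, by (R3). On the event $R\le D$, the strong Markov property gives
$$N(V+D)-N(V)=1+N'(D-R),$$
where $N'$ is a copy of $N$ independent of $R$. By (R1) this equals $N'(D)+O_P(1)$. Then (R4) gives $Z_n\Rightarrow\mathcal N(0,1)$.

Fix $\varepsilon>0$. By Lemma 4 there is a constant $A$ such that, with probability at least $1-\varepsilon$, both $M_{m_0}$ and $M_{m_2}$ are within $b=A(\sqrt k+\delta D)$ of $D$. By (16) and (17), each of $\tau_k-\tau_0$ and $\tau_k^{loo}-\tau_0$ then differs from $N(V+D)-N(V)$ by at most
$$\big[N(V+D+b+\Delta)-N(V+D-b-\Delta)\big]+\big[N(V+\Delta)-N(V-\Delta)\big].$$
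By (R1), this has expectation at most $C(1+b+\Delta)$. This proves (18).

The second statement follows from (5) and $\delta\to0$. If $k\le n^\gamma/\log^6n$, then $D\le Cn^\gamma/\log^5n$ and $\delta\le Cn^{-\gamma/2}\log^2n$. Hence $\sqrt k+\delta D=o(\sqrt D)$, which gives the third. ∎

Informally, each allowed error is worth about $2\alpha_c\log(n/k)$ patterns. For fixed $k$, the centering may be taken as $\alpha_ck(\kappa+\sqrt{2\log n})^2$ and the variance as $2\alpha_c^3vk\log n$. This gives the example in the introduction.

By (4), the Gardner–Derrida gain is $\alpha_cD+O(\delta D)$. Since $m_0\le\tau_0<m_1$ w.h.p., we also have
$$\tau_k=n\,\alpha_{GD}\Big(\frac k{\alpha_cn}\Big)+O_P\big(\delta D+\sqrt n\log n\big).$$
So for $k=o(n)$, no refinement of the bounds in [30] can lower the Gardner–Derrida value by more than the order of this error term.

For smaller $k$, the two ends of (17) are the same integer.

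**Theorem 3.** *In the setting of Theorem 2, let $1\le k\le n^{\gamma/2}/\log^4n$. Then*
$$P(\tau_k^{loo}=\tau_k)\to1.$$

*Proof.* In this range $\Delta\le C\delta D\le C/\log n$.

For fixed $a$, the expected number of indices $m_0<i\le m_2$ with $Y_i\ge u-a$ is $O((m_2-m_0)k/n)=o(1)$. Together with the first claim of Lemma 4, this shows that $M_{m_2}=M_{m_0}$ w.h.p.

By (17), it remains to show that w.h.p. the walk does not visit $(L-\Delta,L+\Delta]$, where $L=V+M_{m_0}$. The level $L$ is $\mathcal F_\rho$-measurable, hence independent of the walk. It tends to infinity in probability. For any fixed $b>0$ and large $n$, the probability of a visit is at most $E[N(L+b)-N(L-b)]$. By (R1) and (R2), this tends to $2\alpha_cb$. Now let $b\to0$. ∎

Thus w.h.p. the single set $S^*$ works for every $m$ for which any set of $k$ errors works.

## 6 The critical window at zero threshold

In this section $\kappa=0$. Let
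$$\mathcal E_m=\min_{\|x\|=1}\#\{i\le m:\ H_ix<0\}$$
be the minimal number of errors. Almost surely it equals the halfspace (Tukey) depth of the origin among $H_1,\dots,H_m$. Formula (2) gives the probability that it is zero, and Theorem 2 now gives its limit law.

**Theorem 4.** *Let the patterns be i.i.d. standard Gaussian, let $\kappa=0$, and let $m=2n+a\sqrt n+o(\sqrt n)$ for a fixed real $a$. Then*
$$\frac{\log n}{\sqrt n}\,\mathcal E_m\ \Rightarrow\ \Big(\frac a2+\frac g{\sqrt2}\Big)_+.$$

*Proof.* Fix $y>0$ and take $k=\lfloor y\sqrt n/\log n\rfloor$. By Theorem 2, $(\tau_k-\tau_0)/\sqrt n\to2y$ in probability. So (2) gives
$$P(\mathcal E_m\le k)=P(\tau_k\ge m)\to\Phi\Big(\frac{2y-a}{\sqrt2}\Big).$$
This is the distribution function of the stated limit at $y$. ∎

Gale duality turns this into a statement about random cones (see [7, 18] for the correspondence). A cone is *$k$-neighborly* if every $k$ of its generators span a $k$-dimensional face. Its *neighborliness* is the largest such $k$.

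**Corollary 1.** *Take the cone generated by $2n$ independent standard Gaussian vectors in $\mathbb R^n$, conditioned on not being all of $\mathbb R^n$ (the Cover–Efron cone). Its neighborliness, multiplied by $(\log n)/\sqrt n$, converges in law to $|g|/\sqrt2$.*

*Proof.* Let $A$ be the $n\times2n$ matrix of generators, before conditioning. Its kernel is a uniformly random $n$-dimensional subspace of $\mathbb R^{2n}$. We may therefore take it to be the range of $H_{[2n]}$.

The following equivalences hold almost surely, by general position. A set $S$ with $|S|<n$ spans an $|S|$-dimensional face exactly when some vector $A^Ty$ vanishes on $S$ and is positive off $S$. By Farkas' lemma, this holds exactly when no nonzero kernel vector is nonnegative off $S$, that is, when $K_{[2n]\setminus S}=\emptyset$.

So for $k<n$, the cone is $k$-neighborly exactly when $\mathcal E_{2n}>k$. The conditioning event is $\mathcal E_{2n}>0$, which has probability $1/2$ by (2). Now apply Theorem 4 with $a=0$. ∎

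By [11, Theorem 4.4], the expected proportion of $k$-sets that span faces of this cone tends to one whenever $k=o(\sqrt n)$. The corollary shows that the first exceptions appear at the smaller scale $\sqrt n/\log n$.

## 7 Conclusion

We considered the spherical perceptron with Gaussian patterns, a fixed threshold $\kappa\ge0$, and $1\le k=o(n)$ errors. In this range the Gardner–Derrida formula gives the correct asymptotic gain over the error-free memory, and the leave-one-out rule attains it. In the ranges of Theorems 2 and 3, respectively, the gain has Gaussian fluctuations and the rule is exactly optimal with high probability.

We do not claim that the exponents in these two ranges are sharp. They come from the diameter bound in Lemma 1, and a better bound there would enlarge both.

The proofs use $\kappa\ge0$ whenever a convex combination of solutions is scaled back to the sphere. They use Gaussian patterns in Theorem 1 and in the exact normality of the leave-one-out margins. Negative thresholds and $\pm1$ patterns are not covered. For the latter, a universality argument would have to be accurate to within $o(k\log(n/k))$ patterns.

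## References

[1] D. J. Altschuler. Critical window of the symmetric perceptron. *Electron. J. Probab.* 28, 2023.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[3] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[4] M. Bouten. Replica symmetry instability in perceptron networks. *J. Phys. A* 27, 1994.

[6] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.

[7] D. L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.* 43, 2010.

[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

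[9] E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21, 1988.

[10] E. Gardner and B. Derrida. Optimal storage properties of neural network models. *J. Phys. A* 21, 1988.

[11] T. Godland, Z. Kabluchko and C. Thäle. Random cones in high dimensions I: Donoho–Tanner and Cover–Efron cones. *Discrete Analysis*, 2022. arXiv:2012.06189.

[12] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[13] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[14] M. Griniasty. "Cavity-approach" analysis of the neural-network learning problem. *Phys. Rev. E* 47, 1993.

[15] B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

[16] D. Hug and R. Schneider. Another look at threshold phenomena for random cones. arXiv:2103.11394.

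[17] D. S. Johnson and F. P. Preparata. The densest hemisphere problem. *Theoret. Comput. Sci.* 6, 1978.

[18] Z. Kabluchko. Random polyhedral cones I: distributional results via Gale duality. arXiv:2602.08581.

[19] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41, 1970.

[21] P. Majer, A. Engel and A. Zippelius. Perceptrons above saturation. *J. Phys. A* 26, 1993.

[22] M. Mézard. The space of interactions in neural networks: Gardner's computation with the cavity method. *J. Phys. A* 22, 1989.

[23] A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

[24] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

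[25] OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.

[26] W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6, 1978.

[27] A. Sah and M. Sawhney. Distribution of the threshold for the symmetric perceptron. *FOCS*, 2023.

[28] M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.* 234, 2003.

[29] M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979.

[30] M. Stojnic. Spherical perceptron as a storage memory with limited errors. arXiv:1306.3809.

[31] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
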